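\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SO}{\mathbb{SO}}
\newcommand{\SE}{\mathbb{SE}}
\newcommand{\SL}{\mathbb{SL}}
\newcommand{\SU}{\mathbb{SU}}
\newcommand{\GL}{\mathbb{GL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\se}{\mathfrak{se}}
\newcommand{\su}{\mathfrak{su}}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}

\newtheorem{theorem}{Theorem}[section]
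\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\section*{Eigenvalue Multiplicities Bound the Number of Inputs of Structured Bilinear Systems}
\end{center}

\begin{abstract}
Structural controllability of a bilinear system guarantees that some finite number of admissible control matrices is enough, without saying how many. We bound this number, independently of the dimension, when the admissible matrices form an arbitrary linear space. Suppose that this space and the drift generate the Lie algebra of a connected Lie group, and that the drift has index at most $\mu$. On $\SL(n)$, $\SU(n)$, $\SO(n)$ and $\SE(n)$, $n\ge3$, the index condition holds whenever the eigenspaces of the drift have dimension at most $\mu$. We prove that $\mu+2$ generic inputs give accessibility. On compact groups, $\max\{\mu,\,2\lfloor\log_2\mu\rfloor+2\}$ generic inputs give controllability, and this bound is optimal for every $\mu$. For $\mu\ge6$ it equals $\mu$, the classical number for linear systems. The same bound holds on $\SE(n)$, $n\ge 3$, with $\mu$ the largest dimension of an eigenspace of the drift. On these Euclidean groups and on compact semisimple groups, we also show that a linear symmetry test determines the minimum number of inputs to within one.
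\end{abstract}

\section{Introduction}
\label{sec:intro}

A large networked system may offer many channels of actuation, while only a few independent control signals can be generated. One then feeds fixed linear combinations of the signals to the channels and asks how many signals are required. For linear systems, the answer is classical. If $\dot x=Ax+Bu$ is controllable and $\mu$ is the largest geometric multiplicity of an eigenvalue of $A$, then $\mu$ generic combinations of the columns of $B$ retain controllability \cite[Ch.~1]{Wonham}; see \cite{Heymann} for the companion result with feedback. The size of the system plays no role.

For bilinear systems, this question belongs to the structural theory that originates in \cite{Lin}. A zero pattern is called structurally controllable if finitely many matrices with that pattern form a controllable system. Such patterns were classified for $\GL(n)$ and $\SL(n)$ by Tsopelakos, Belabbas and Gharesifard \cite{Tsope}, and for the special Euclidean group $\SE(n)$ by Dilip and Athalye \cite{DA}. Both papers raise the \emph{minimum controllability problem} of finding the least number of inputs, and both treat it with the probability one algorithm of \cite{Tsope}. Further graph conditions, with and without drift, appear in \cite{CZL,Wang1,Wang2}.

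Without constraints on the matrices, two elements generate any semisimple Lie algebra \cite{Kuranishi}, and in a complex simple Lie algebra one of them can be any nonzero element \cite{Ionescu}. These theorems do not provide generators inside a prescribed subspace. Discarding members of a given generating set is studied in \cite{CV}. The number of generators which remain can grow with the dimension, as spanning trees show for $\SO(n)$. Finally, the absence of symmetries is known to be necessary, but not sufficient, for controllability on $\SU(n)$ \cite{ZSH}.

\subsection{Motivation and Contribution}

The graph criteria of \cite{Tsope,DA} are obtained by bracketing standard basis matrices, which amounts to giving each edge its own input. They also require the free entries to be independent, whereas one physical actuator often affects many entries. We therefore take an arbitrary linear space of admissible matrices and an arbitrary fixed drift, and assume only that together they generate the Lie algebra. Put
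\begin{equation}
\label{eq:F}
F(\mu):=\max\big\{\mu,\;2\lfloor\log_2\mu\rfloor+2\big\}.
\end{equation}
Thus $F(1)=2$, $F(2)=F(3)=4$, $F(4)=F(5)=6$, and $F(\mu)=\mu$ for $\mu\ge6$. Let the drift have index at most $\mu$; this is a bound on eigenvalue multiplicities (Definition \ref{def:index}). Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item On every connected Lie group, $\mu+2$ generic inputs give accessibility (Theorem \ref{thm:general}).
\item On compact connected groups, $F(\mu)$ generic inputs give controllability, and there is a corresponding bound on $\SE(n)$, $n\ge3$ (Theorems \ref{thm:compact} and \ref{thm:SE}).
\item On compact semisimple groups and on $\SE(n)$, $n\ge3$, controllability costs at most one input more than the removal of linear symmetries (Theorem \ref{thm:symmetry}).
\item The bound for compact groups is attained for every $\mu$. The general bound is attained for $\mu=2,4$, and is always within one of the optimum (Theorem \ref{thm:sharp}).
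\end{enumerate}
To our knowledge, no bound independent of the dimension was previously available for arbitrary linear spaces, even on $\SU(n)$ with a drift having distinct eigenvalues.

\subsection{Organization}

Section \ref{sec:prob} sets up the problem. Section \ref{sec:main} contains the upper bounds, and Section \ref{sec:sharp} examines their optimality. Section \ref{sec:conclusion} records what remains open. The algebraic lemmas behind the upper bounds are proved in the Appendix.

\subsection{Notation}

Throughout, $G$ is a connected real Lie group with Lie algebra $\fg$, and $\Lie(\cdot)$ denotes the generated real Lie algebra. We write $M_k$ for the algebra of complex $k\times k$ matrices and $x\wedge y:=xy^\top-yx^\top$. For a linear operator $T$, complexified if necessary, let
\[
\mu(T):=\max_{\alpha\in\C}\,\dim\ker(T-\alpha).
\]
The kernel and cokernel of $T-\alpha$ have equal dimensions, so $\mu(T)$ does not increase on passing to an invariant subspace or a quotient. A set of operators on a complex vector space is \emph{irreducible} if it has no common invariant subspace other than zero and the whole space. All spaces are finite dimensional.

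\section{Problem Statement and Preliminaries}
\label{sec:prob}

\subsection{Controllability and Accessibility of Bilinear Systems}

Consider the right invariant system
\begin{equation}
\label{eq:system}
\dot X(t)=\bigg(A+\sum_{i=1}^{r}u_i(t)B_i\bigg)X(t),\qquad X(t)\in G,
\end{equation}
with $A,B_1,\ldots,B_r\in\fg$ and unconstrained real controls. It is \emph{accessible} if the attainable set from each point has nonempty interior, and \emph{controllable} if that set is always $G$. We use the Lie algebraic rank condition in the following form.

\begin{theorem}[\cite{JS,BJKS}]
\label{thm:LARC}
The system \eqref{eq:system} is accessible if and only if $\Lie(A,B_1,\ldots,B_r)=\fg$. This condition is equivalent to controllability if $A=0$, if $G$ is compact, or if $G=\SE(n)$ with $n\ge2$.
\end{theorem}

\subsection{Structural Controllability and Accessibility}

By a \emph{pattern} we mean any real linear subspace $\cB\subseteq\fg$. The zero patterns of \cite{DA} are the subspaces of $\se(n)$ spanned by standard basis matrices.

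\begin{definition}
The pair $(A,\cB)$ is structurally accessible (respectively, controllable) if \eqref{eq:system} is accessible (respectively, controllable) for some $r$ and some $B_1,\ldots,B_r\in\cB$. For a structurally accessible pair, $m(A,\cB)$ denotes the least $r$ which gives accessibility.
\end{definition}

Thus structural accessibility means that $\Lie(A,\cB)=\fg$. In the three cases listed in Theorem \ref{thm:LARC}, $m(A,\cB)$ is the minimum number of inputs for controllability.

\subsection{Problem Formulation}

\begin{problem}
\label{prob-1}
Bound $m(A,\cB)$ by the eigenvalue multiplicities of $A$, uniformly in the pattern and in the dimension.
\end{problem}

\begin{problem}
\label{prob-2}
Find the best possible bound of this kind.
\end{problem}

\subsection{Preliminaries}

Let $\fr$ be the radical of $\fg$, and put $\fs:=\fg/\fr$, $\fn:=[\fg,\fr]$ and $\fz:=\fr/\fn$. The ideal $\fn$ is nilpotent, and $\fg/\fn\cong\fs\oplus\fz$ with $\fs$ semisimple and $\fz$ central. A \emph{cocycle} with values in a $\fg$-module is a real linear map $\delta$ satisfying $\delta([x,y])=x\,\delta(y)-y\,\delta(x)$. It is \emph{inner} if $\delta(x)=xw$ for a fixed $w$. Whitehead's lemma states that all cocycles of a semisimple Lie algebra are inner. We refer to \cite{Jacobson} for these facts.

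\begin{definition}
\label{def:index}
The index $\ind(A)$ of $A\in\fg$ is the least integer $\mu\ge1$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item There are irreducible complex representations $\rho_1,\ldots,\rho_t$ of $\fs$, whose direct sum is faithful, such that $\mu(\rho_s(A))\le\mu$ for all $s$.
\item The operator induced by $\ad A$ on $\fr/[\fn,\fn]$ has all geometric multiplicities at most $\mu$.
\end{enumerate}
\end{definition}

For a semisimple Lie algebra of matrices, the irreducible summands of the defining representation show that $\ind(A)\le\mu(A)$. For $\se(n)$, $n\ge3$, write
\begin{equation}
\label{eq:se}
A=\begin{bmatrix}\Omega&v\\0&0\end{bmatrix},\qquad \Omega\in\so(n),\quad v\in\R^n,
\end{equation}
and call $\Omega$ the \emph{rotational part}. Here $\fr=\fn=\R^n$, so $\ind(A)\le\mu(\Omega)\le\mu(A)$.

A property holds for \emph{generic} $B=(B_1,\ldots,B_r)\in\cB^r$ if it holds on a nonempty Zariski open set. Finitely many generic properties hold simultaneously on such a set. The dimension of
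\[
\fh(B):=\Lie(A,B_1,\ldots,B_r)
\]
is the rank of a family of vectors polynomial in $B$, so it is maximal for generic $B$. In particular, $\fh(B)=\fg$ generically whenever $r\ge m(A,\cB)$. Having zero centralizer or zero common kernel is also a Zariski open condition. So is irreducibility, by Burnside's theorem.

We will use two elementary observations.
\begin{enumerate}[label=(O\arabic*)]
\item Suppose that linear maps on a real or complex space $Z$ depend linearly on an element of $\cB$ and have zero common kernel. Then $\dim Z$ generic elements of $\cB$ already give zero common kernel. Indeed, each new element can be chosen to reduce a nonzero common kernel.
\item Suppose that a Lie algebra acts faithfully on a direct sum of irreducible complex modules, with trace zero on each. Then it is semisimple. Indeed, by Lie's theorem its radical acts by scalars on each summand.
\end{enumerate}

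\section{Main Results}
\label{sec:main}

We begin with a solution of Problem \ref{prob-1} which applies to every group.

\begin{theorem}
\label{thm:general}
Let $(A,\cB)$ be structurally accessible on a connected Lie group, with $\ind(A)\le\mu$. Then
\[
m(A,\cB)\le\mu+2.
\]
If $\mu=1$, then $m(A,\cB)\le2$.
\end{theorem}

\begin{proof}
Let $r=\mu+2$ if $\mu\ge2$, and $r=2$ if $\mu=1$. By Lemma \ref{lem:radical}, we may pass to the quotient $\fs$ and assume that $\fg$ is semisimple. Take $\rho_1,\ldots,\rho_t$ as in Definition \ref{def:index}. These representations have trace zero because $\fg=[\fg,\fg]$.

By Lemma \ref{lem:irreducible}, we can choose $B\in\cB^r$ so that $\dim\fh(B)$ is maximal and $A,B_1,\ldots,B_{r-1}$ are irreducible in every $\rho_s$. Then $\fh:=\fh(B)$ is semisimple by (O2). An element of $\fg$ commuting with $A,B_1,\ldots,B_{r-1}$ is a traceless scalar in every $\rho_s$, and hence is zero.

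Let $Y\in\cB$. Lemma \ref{lem:rigid} provides $\bar Y\in Y+\fh$ and an element $\Xi_r\in\fg$ which commutes with $A,B_1,\ldots,B_{r-1}$ and satisfies $[\Xi_r,B_r]=\bar Y$. Therefore $\Xi_r=0$, so $\bar Y=0$ and $Y\in\fh$. It follows that $\fh\supseteq\Lie(A,\cB)=\fg$.
\end{proof}

On compact groups, the two additional inputs are unnecessary once $\mu\ge6$.

\begin{theorem}
\label{thm:compact}
Let $(A,\cB)$ be structurally controllable on a compact connected Lie group, with $\ind(A)\le\mu$. Then \eqref{eq:system} is controllable with $F(\mu)$ generic inputs from $\cB$.
\end{theorem}

\begin{proof}
Let $r=F(\mu)\ge\mu$. Since $\fn=0$, Lemma \ref{lem:radical} again allows us to assume that $\fg$ is semisimple. As $\fg$ is compact, we may take each $\rho_s(\fg)$ to consist of skew-Hermitian matrices. Choose $B\in\cB^r$ such that $\dim\fh(B)$ is maximal and the conclusions of Lemma \ref{lem:unitary} hold in every $\rho_s$. Such tuples contain a finite intersection of dense open sets.

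By Lemma \ref{lem:unitary}(a) and (O2), $\fh(B)$ is semisimple. For $Y\in\cB$, Lemma \ref{lem:rigid} gives a solution of \eqref{eq:Xi} in $\fg$ with $\bar Y\in Y+\fh(B)$. By Lemma \ref{lem:unitary}(b), $\rho_s(\bar Y)=0$ for every $s$. Hence $\bar Y=0$ and $Y\in\fh(B)$. Thus $\fh(B)=\fg$, and Theorem \ref{thm:LARC} applies.
\end{proof}

We now return to the group considered in \cite{DA}.

\begin{theorem}
\label{thm:SE}
Let $(A,\cB)$ be structurally controllable on $\SE(n)$, $n\ge3$, with $A$ as in \eqref{eq:se}. Then
\[
m(A,\cB)\le\max\big\{F(\mu(\Omega)),\ \dim\ker A\big\}\le F(\mu(A)).
\]
\end{theorem}

\begin{proof}
We first show that a subalgebra $\fh\subseteq\se(n)$ equals $\se(n)$ if it projects onto $\so(n)$ and has zero common kernel in $\R^{n+1}$. The translations in $\fh$ form an $\so(n)$-invariant subspace, which is $\R^n$ or zero. In the first case $\fh=\se(n)$. In the second, $\fh$ is the graph of a cocycle $\so(n)\to\R^n$. By Whitehead's lemma this cocycle is $\Omega'\mapsto-\Omega'x$ for some $x$, so $\fh$ annihilates $(x,1)$, which was excluded.

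Let $r$ be the maximum in the statement. For generic $B\in\cB^r$, the algebra $\fh(B)$ projects onto $\so(n)$ by Theorem \ref{thm:compact}. Since $\se(n)$ has zero common kernel, (O1) with $Z=\ker A$ shows that $\fh(B)$ does too. This proves the first inequality. The second holds because $F$ is nondecreasing and $F(\mu)\ge\mu$.
\end{proof}

A driftless system can use its first control matrix in the role of the drift.

\begin{corollary}
\label{cor:driftless}
Let $\cB$ generate $\fg$ and contain an element of index at most $\mu$. Then the driftless system is controllable with $\mu+3$ generic inputs, and with $F(\mu)+1$ if $G$ is compact. Three generic inputs suffice if $\mu=1$. In particular, every generating subspace of a semisimple matrix Lie algebra which contains a matrix with distinct eigenvalues contains three generators.
\end{corollary}

\begin{proof}
For $A\in\cB$ we have $m(0,\cB)\le1+m(A,\cB)$. Apply Theorems \ref{thm:general} and \ref{thm:compact}.
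\end{proof}

The preceding bounds cover the worst pattern. For an individual pattern, the minimum is determined to within one by a system of linear equations, with no iterated brackets.

\begin{theorem}
\label{thm:symmetry}
Let $(A,\cB)$ be structurally controllable, and define $c$ in either of the following settings.
\begin{enumerate}[label=(\roman*)]
\item $G$ is compact and semisimple, and $c$ is the least $r$ such that, for generic $B\in\cB^r$, no nonzero element of $\fg$ commutes with $A,B_1,\ldots,B_r$.
\item $G=\SE(n)$, $n\ge3$, and $c$ is the least $r$ such that, for generic $B\in\cB^r$, only scalar matrices commute with the rotational parts of $A,B_1,\ldots,B_r$.
\end{enumerate}
Then $c\le m(A,\cB)\le c+1$.
\end{theorem}

\begin{proof}
A generating tuple has the stated property, which gives the lower bound. Let $B\in\cB^{c+1}$ be generic. In case (i), $\fh(B)$ is a subalgebra of a compact Lie algebra and has zero center, so it is semisimple. In Lemma \ref{lem:rigid}, the element $\Xi_{c+1}$ must vanish for every $Y\in\cB$. Hence $\cB\subseteq\fh(B)$ and $\fh(B)=\fg$.

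In case (ii), $\fh(B)$ projects onto $\so(n)$ by case (i). The rotational parts of $A,B_1,\ldots,B_c$ have no common nonzero null vector, since the orthogonal projection onto its span would commute with them. Thus the common kernel of $A,B_1,\ldots,B_c$ in $\R^{n+1}$ has dimension at most one, and a generic $B_{c+1}$ reduces it to zero. The first paragraph of the proof of Theorem \ref{thm:SE} finishes the argument.
\end{proof}

\begin{example}
Let the drift on $\SE(n)$, $n\ge3$, be generic in a zero pattern. Suppose that its solid edges, which in \cite{DA} are the edges representing rotations, contain a matching that misses at most one of the vertices $1,\ldots,n$. Giving distinct positive weights to the matching and zero to the other edges shows that $\Omega$ generically has distinct eigenvalues. Then $\dim\ker A\le2$. By Theorem \ref{thm:SE}, two inputs suffice for every $\cB$ such that $(A,\cB)$ is structurally controllable.
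\end{example}

\begin{example}
Consider a quantum system which is controllable on $\SU(n)$ and whose drift Hamiltonian has distinct energy levels. By Theorem \ref{thm:compact}, two generic linear combinations of its control Hamiltonians retain controllability. No condition on the gaps between the levels is needed. The same holds for finitely many such systems which are simultaneously controllable by common inputs, because the index is computed separately in each irreducible summand.
\end{example}

\section{Optimality of the Bounds}
\label{sec:sharp}

We turn to Problem \ref{prob-2}. Several of the examples use the following fact: if $r$ linear maps send a subspace $K$ into one line, and $r<\dim K$, then they have a common nonzero null vector in $K$.

\begin{theorem}
\label{thm:sharp}
In the following statements, all pairs are structurally accessible.
\begin{enumerate}[label=(\roman*)]
\item For every $\mu\ge1$, there are compact simple groups of arbitrarily large dimension carrying pairs with $\ind(A)\le\mu$ such that
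\[
m(A,\cB)=F(\mu),\qquad m(0,\R A+\cB)=F(\mu)+1.
\]
\item For every $A\in\su(n)$ with $A\ne0$ and $\mu(A)\ge6$, the maximum of $m(A,\cB)$ over all patterns is $\mu(A)$.
\item For every $\mu\ge2$, there are pairs on $\SE(n)$, with $n$ arbitrarily large, such that $m(A,\cB)=\mu(A)=\mu$.
\item For every $\mu\ge2$, there is a pair on a semisimple group with $\ind(A)\le\mu$ and $m(A,\cB)=\mu+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $q\ge2$, $k\ge1$ and $\R^n=\R^{2q}\oplus\R^k$. In $\so(n)$, take
\begin{equation}
\label{eq:star}
A=\sum_{j=1}^q2^j\,e_{2j-1}\wedge e_{2j},\qquad y=\sum_{j=1}^qe_{2j-1},\qquad \cB=\{y\wedge w\mid w\in\R^k\}.
\end{equation}
The vector $y$ is cyclic for $A$ on $\R^{2q}$, and $[A,x\wedge w]=(Ax)\wedge w$ for $w\in\R^k$. Hence $\Lie(A,\cB)$ contains $\R^{2q}\wedge\R^k$, which generates $\so(n)$.

The drift annihilates $\R^k$, and $\cB$ maps $\R^k$ into $\R y$. Fewer than $k$ inputs therefore leave a common null vector, and $m(A,\cB)=k=\dim\cB$. Next let $x\in\R^{2q}$ solve $Ax=y$. Then $y^\top x=0$, so $\R A+\cB$ maps $\R x\oplus\R^k$ into $\R y$. Hence $m(0,\R A+\cB)=k+1$.

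The defining representation gives $\ind(A)\le k$. If $k=2L+2$, we can instead use a half-spin representation, which is faithful since $\so(n)$ is simple. In it, $A$ has the $2^q$ distinct eigenvalues $\frac{\mathrm i}2(\pm2\pm4\pm\cdots\pm2^q)$, each with multiplicity $2^L$. So $\ind(A)\le 2^L$. The choices $k=\mu$ and $k=2\lfloor\log_2\mu\rfloor+2$ give the two terms of \eqref{eq:F}.

(ii) The upper bound is Theorem \ref{thm:compact}. Let $E\ne\C^n$ be a largest eigenspace of $A$, and let $y\perp E$ be a unit vector. The pattern $\{xy^*-yx^*\mid x\perp y\}$ generates $\su(n)$ and maps $E$ into $\C y$. Fewer than $\mu(A)$ of its elements thus share an eigenvector with $A$.

(iii) Embed \eqref{eq:star}, with $k=\mu-1$, in $\se(n)$, and add the translation along $y$ to $\cB$. The resulting pair generates $\se(n)$. Both $\cB$ and $\ker A\subseteq\R^{n+1}$ have dimension $\mu=\mu(A)$, and $\cB$ maps $\ker A$ into $\R y$. Hence $m(A,\cB)=\mu$.

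(iv) Let $d=\mu+1$ and $E_\alpha=\R^d/\R e_\alpha$ for $1\le\alpha\le d$. On $\bigoplus_\alpha E_\alpha$, let $A$ act by distinct real scalars on the summands, with trace zero. For $v\in\R^d$, let $B(v)$ have zero diagonal blocks and, for $\beta\ne\alpha$, the block
\[
E_\alpha\to E_\beta,\qquad x+\R e_\alpha\ \mapsto\ v_\alpha x-(v^\top x)e_\alpha+\R e_\beta .
\]
This is well defined since the formula vanishes at $x=e_\alpha$. Put $\cB=\{B(v)\mid v\in\R^d\}$.

A complex subspace invariant under $A$ and $\cB$ has the form $\bigoplus_\alpha N_\alpha$, with $N_\alpha\subseteq E_\alpha\otimes\C$. If $N_\alpha$ contains a nonzero class $x+\C e_\alpha$, then $v_\alpha$ and $v^\top x$ are independent complex linear forms in $v$. So $N_\beta$ contains the class of $e_\alpha$ for every $\beta\ne\alpha$. All the $N_\beta$ are then nonzero, and applying this observation to each of them shows that the subspace is everything. Thus $\fg:=\Lie(A,\cB)$ is irreducible. It is semisimple by (O2), and $\ind(A)\le\mu(A)=\mu$.

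Given $\mu$ vectors $v$, choose $p\ne0$ orthogonal to them. The subspace $\bigoplus_\alpha\R(p+\R e_\alpha)$ is nonzero, proper, and invariant under $A$ and the corresponding matrices $B(v)$. Therefore $m(A,\cB)=d$.
\end{proof}

\begin{remark}
The case $q=k=2$ of (i) gives a generating subspace of $\so(6)\cong\su(4)$ which contains a $4\times4$ matrix with distinct eigenvalues but no generating pair. So the three generators in Corollary \ref{cor:driftless} cannot be replaced by the two of \cite{Kuranishi}. Both values in Theorem \ref{thm:symmetry}(i) also occur. In \eqref{eq:star} with $k\ge2$, we can generate $\so(n-1)$, whose centralizer in $\so(n)$ is zero, with $k-1$ inputs; hence $m=c+1$. For $A=0$ and $\cB=\fg\neq 0$, we have $m=c=2$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For an arbitrary linear pattern, the number of inputs needed to satisfy the rank condition is bounded by the eigenvalue multiplicities of the drift, up to an additive constant. Over compact groups and drifts of index at most $\mu$, the worst case is exactly $F(\mu)$. Over all connected groups, it is $2$, $4$ and $6$ for $\mu=1$, $2$ and $4$. For the other values of $\mu$ it is $\mu+1$ or $\mu+2$, and we have not determined which. With a drift on a general noncompact group, our conclusion is accessibility. Whether controllability can be retained with similarly few inputs there is left open.

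\appendix
\section{Appendix}
\subsection*{Auxiliary Results}

The first lemma removes all invariant subspaces. Its proof compares the number of parameters in an eigenvector of $A$ with the number of conditions that keep this eigenvector inside a proper invariant subspace.

\begin{lemma}
\label{lem:irreducible}
Let $A$ be an operator and $\cB$ a real linear space of operators on a complex space $W$, with $\{A\}\cup\cB$ irreducible and $\mu(A)\le\mu$. If $r\ge\mu+1$, then $A,B_1,\ldots,B_r$ are irreducible for generic $B\in\cB^r$. If $\mu=1$, then $r\ge1$ suffices.
\end{lemma}

\begin{proof}
Since $\cB$ is Zariski dense in its complex span, we may assume that it is a complex space, of dimension $D$ say. If $\mu=1$, then $A$ has finitely many invariant subspaces. Each nonzero proper one is preserved only by a proper subspace of $\cB$, which proves the last assertion.

For an eigenspace $E$ of $A$ and $1\le a\le\mu$, let $Z_{E,a}$ consist of the pairs $(B,x)\in\cB^r\times(E\setminus\{0\})$ for which there is a proper subspace $N\ni x$, invariant under $A,B_1,\ldots,B_r$, with
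\begin{equation}
\label{eq:max}
\dim(N\cap E)=\mu(A|_N)=a.
\end{equation}
These finitely many sets are constructible. Every reducible tuple lies in the projection of one of them to $\cB^r$, since we may choose an eigenvalue of $A|_N$ of largest geometric multiplicity. We claim that, for each fixed $x$,
\begin{equation}
\label{eq:fibre}
\dim\{B\mid(B,x)\in Z_{E,a}\}\le rD-(r-a).
\end{equation}

Let $S_0=\C x$, and let $S_{k+1}$ be the smallest $A$-invariant subspace containing $S_k$ and $\cB S_k$. This chain is independent of $B$, and it reaches $W$ by irreducibility. For an eigenvalue $\beta$ of $A$, consider the quotient map
\[
\pi:S_{k+1}\to Q:=S_{k+1}\big/\big(S_k+(A-\beta)S_{k+1}\big).
\]
As $A$ acts on $Q$ by a scalar, $\pi(\cB S_k)$ spans $Q$. For a tuple $B$, put $Q_0=0$ and $Q_i=\pi(B_1S_k+\cdots+B_iS_k)$.

Suppose that $(B,x)\in Z_{E,a}$, with corresponding subspace $N$. Choose $k$ such that $S_k\subseteq N$ and $S_{k+1}\not\subseteq N$. Let $T=N\cap S_{k+1}$, and let $\beta$ be an eigenvalue of $A$ on $S_{k+1}/T$. Since $A-\beta$ is not onto on this quotient, $\pi(T)\ne Q$. Moreover, \eqref{eq:max} gives
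\[
\dim\pi(T)\le\dim T/(A-\beta)T\le a.
\]
Every $Q_i$ lies in $\pi(T)$. Consequently, there is a set $I$ of $r-a$ indices such that
\begin{equation}
\label{eq:stall}
\pi(B_iS_k)\subseteq Q_{i-1}\ne Q\qquad\text{for all }i\in I.
\end{equation}
For $i\in I$ and fixed $B_1,\ldots,B_{i-1}$, this confines $B_i$ to a proper linear subspace of $\cB$. Thus, for each of the finitely many choices of $(k,\beta,I)$, the tuples satisfying \eqref{eq:stall} form a constructible set of dimension at most $rD-(r-a)$. This proves \eqref{eq:fibre}.

It follows that $\dim Z_{E,a}\le\mu+rD-r+a$. Each nonempty fiber of the projection $Z_{E,a}\to\cB^r$ contains a set $(N\cap E)\setminus\{0\}$ of dimension $a$. The image therefore has dimension at most $rD+\mu-r<rD$.
\end{proof}

The next lemma produces a symmetry from each admissible matrix which has not been generated. It relies on the classical rigidity of semisimple subalgebras \cite{Richardson}, which we apply to one input at a time.

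\begin{lemma}
\label{lem:rigid}
Suppose that $B\in\cB^r$ maximizes $\dim\fh(B)$ and that $\fh=\fh(B)$ is semisimple. For every $Y\in\cB$, there are $\bar Y\in Y+\fh$ and $\Xi_1,\ldots,\Xi_r\in\fg$ such that
\begin{equation}
\label{eq:Xi}
[\Xi_i,A]=0,\qquad[\Xi_i,B_j]=\delta_{ij}\bar Y\qquad(1\le i,j\le r).
\end{equation}
\end{lemma}

\begin{proof}
By complete reducibility, $\fg=\fh\oplus\fm$ with $[\fh,\fm]\subseteq\fm$. Write $Y=Y_0+\bar Y$ accordingly. Fix $i$, and let $\fh_t$ be the generated algebra when $B_i$ is replaced by $B_i+tY$. Lie words which form a basis of $\fh$ remain independent for small $t$. By maximality, they form a basis of $\fh_t$. Hence $\fh_t$ is the graph of a linear map $\phi_t:\fh\to\fm$, smooth in $t$, with $\phi_0=0$.

Let $\psi$ be the derivative of $\phi_t$ at zero. Since the graph is closed under brackets, the terms of first order give
\[
\psi([x,y])=[x,\psi(y)]+[\psi(x),y].
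\]
By Whitehead's lemma, $\psi(x)=[\Xi_i,x]$ for some $\Xi_i\in\fm$. The generators of $\fh_t$ lie on the graph, so
\[
\phi_t(A)=0,\qquad\phi_t(B_j)=0\quad(j\ne i),\qquad\phi_t(B_i+tY_0)=t\bar Y.
\]
Differentiating at zero yields \eqref{eq:Xi}.
\end{proof}

For the optimal bound, we must exclude \eqref{eq:Xi} even when irreducibility is reached only at the last input. We use the standard fact that a unital $*$-algebra of matrices is a direct sum of \emph{blocks} $M_k$, whose identities are its minimal central projections. It is a \emph{factor} if there is only one block. Step 2 below uses the classical Hurwitz--Radon argument; see \cite{Eckmann}.

\begin{lemma}
\label{lem:unitary}
Let $A$ and all elements of a real linear space $\cB$ be skew-Hermitian operators on $W$, with $\{A\}\cup\cB$ irreducible. Let $r\ge F(\mu(A))$. For all $B$ in a dense open subset of $\cB^r$:
\begin{enumerate}[label=(\alph*)]
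\item $A,B_1,\ldots,B_r$ are irreducible;
\item every solution of \eqref{eq:Xi} in skew-Hermitian operators has $\bar Y=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\dim W>1$, and put $\mu=\mu(A)$. Let $E_\alpha$ be the eigenspaces of $A$. For $Y\in\cB$, let $Y_{\alpha\beta}:E_\beta\to E_\alpha$ be its components, and let $\cB_{\alpha\beta}$ be the real space of these components.

We consider tuples of length $R=\max\{r,(\dim W)^2\}$; the projection of a dense open subset of $\cB^R$ to $\cB^r$ is dense and open. Let $\cA_j$ be the unital complex algebra generated by $A,B_1,\ldots,B_j$, and let $\cC_j$ be its commutant. Both are $*$-algebras. By semicontinuity, there is a dense open set $O_j\subseteq\cB^j$ on which the dimensions of $\cC_j$ and of its center are locally constant. On $O_j$, these spaces vary continuously. Locally, so do the minimal central projections: they are the spectral projections of a continuous Hermitian section of the center taking distinct values on the blocks. In particular, the block sizes are locally constant.

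Fix a tuple such that $(B_1,\ldots,B_j)\in O_j$ for all $j$. Require also that the $(\alpha,\beta)$ components of $B_1,\ldots,B_j$ span a real space of dimension $\min\{j,\dim\cB_{\alpha\beta}\}$, for all $j,\alpha,\beta$. These conditions define a dense open set. Let $\mu_j$ be the largest block size of $\cC_j$, so that $\mu_0=\mu$.

\medskip\noindent\textbf{Step 1: The chain of commutants.} We have the following three properties.
\begin{enumerate}[label=(C\arabic*)]
\item If $\cC_j\ne\C I$, then $\cC_{j+1}\ne\cC_j$.
\item If $\cC_j\cong M_k$, then $k$ divides every block size of $\cC_i$ for $i\le j$.
\item If $\cC_{j+1}$ is not a factor, then $\mu_{j+1}<\mu_j$.
\end{enumerate}
For (C1), equality would persist when $B_{j+1}$ varies in an open set. Then $\cC_j$ would commute with $A$ and all of $\cB$. Property (C2) follows from the unital inclusion $\cC_j\subseteq\cC_i$.

For (C3), let $P\ne I$ be the identity of a largest block of $\cC_{j+1}$. Varying $B_{j+1}$ in a small ball gives a continuous family of projections $P(Y)\in\cC_j$, where $P(Y)$ commutes with $Y$. By irreducibility, the family is not constant. Hence it is not constant in some block $M_l$ of $\cC_j$. Its rank in that block is constant, lies strictly between $0$ and $l$, and is a multiple of $\mu_{j+1}$. This proves (C3).

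By (C1), there is a first index $c\le R$ with $\cC_c=\C I$. If $c\le r-1$, then (a) holds, and (b) holds because $\Xi_r\in\cC_{r-1}$ is scalar.

Let $\ell\ge1$ be the first positive index for which $\cC_\ell$ is a factor, say $M_k$. By (C2) and (C3), $\mu_0>\cdots>\mu_{\ell-1}$ are positive multiples of $k$. Thus $k$ divides $\mu$ and $\ell\le\mu/k$. In the same way, the passage from a factor $M_{k'}$, $k'>1$, to the next factor $M_{k''}$ takes at most $k'/k''$ steps. By (C1) and (C2), these ratios are integers not less than $2$. Their product from $\ell$ to $c$ is $k$, so their sum is at most $k$. If $2\le k\le\mu/2$, we obtain
\[
c\le\mu/k+k\le\mu/2+2\le F(\mu)-1,
\]
and we are done. The cases $k=\mu\ge2$ and $k=1$ remain.

\medskip\noindent\textbf{Step 2: The case $k=\mu\ge2$.} Here $\ell=1$. For $Y$ near $B_1$, the commutant of $\{A,Y\}$ is isomorphic to $M_\mu$. It acts unitally on each $E_\beta$, so $\dim E_\beta=\mu$ and it acts as all of $\End(E_\beta)$. The operator $Y_{\alpha\beta}^*Y_{\alpha\beta}$ belongs to the algebra generated by $A$ and $Y$, and must therefore be scalar on $E_\beta$. This is a polynomial condition, so it holds for all $Y\in\cB$. By polarization,
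\[
U^*U'+U'^*U=2\langle U,U'\rangle I
\]
defines a real inner product on $\cB_{\alpha\beta}$.

Let $L=\lfloor\log_2\mu\rfloor$. We claim that $\cB_{\alpha\beta}\subseteq\cA_{2L+1}$. This is clear if $\dim\cB_{\alpha\beta}\le2L+1$, since $\cA_0$ contains the projections onto the eigenspaces. Otherwise, $\cA_{2L+1}$ contains orthonormal elements $U_0,\ldots,U_{2L}$ of $\cB_{\alpha\beta}$. They are unitary, and the $2L$ operators $U_0^*U_i$, $i\ge1$, anticommute and square to $-I$. These operators generate a unital copy of the complex Clifford algebra $M_{2^L}$ in $\End(E_\beta)$. Thus $2^L$ divides $\mu<2^{L+1}$, and the copy is all of $\End(E_\beta)$. So $\cA_{2L+1}$ contains $U_0\End(E_\beta)=\Hom(E_\beta,E_\alpha)$, proving the claim.

It follows that $\cB\subseteq\cA_{2L+1}$, and hence $c\le2L+1\le r-1$.

\medskip\noindent\textbf{Step 3: The case $k=1$.} Now $c=\ell\le\mu\le r$, which proves (a). We need only prove (b) when $c=\mu=r$. In that case $r\ge6$ and $\mu_j=r-j$ for $j<r$. In particular, $\mu_{r-3}=3$, $\mu_{r-2}=2$, and $\cC_{r-2}$ is not a factor.

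Suppose that \eqref{eq:Xi} holds with $\bar Y\ne0$. For $u,\lambda\in\R^3$, put
\[
B(u)=\sum_{i=1}^3u_iB_{r-3+i},\qquad\Xi(\lambda)=\sum_{i=1}^3\lambda_i\Xi_{r-3+i}.
\]
Then $\Xi(\lambda)\in\cC_{r-3}$ and $[\Xi(\lambda),B(u)]=(\lambda^\top u)\bar Y$.

The operators $\Xi(\lambda)$ cannot all commute. If they did, their joint eigenspaces would be the eigenspaces of a generic $\Xi(\lambda)$, and so would be invariant under $B(u)$ for $u\perp\lambda$. Two independent generic choices of $\lambda$ would make them invariant under $A,B_1,\ldots,B_r$. Then every $\Xi(\lambda)$ would be scalar, forcing $\bar Y=0$. Hence the linear map $K$ defined by
\[
K(\lambda\times\lambda')=[\Xi(\lambda),\Xi(\lambda')]
\]
is nonzero.

Let $\cC(u)$ be the commutant of $A,B_1,\ldots,B_{r-3},B(u)$, for $u$ in a small ball $\mathcal U$ about $(1,0,0)$. It has the same block sizes as $\cC_{r-2}$. It contains $\Xi(\lambda)$ for $\lambda\perp u$, and therefore contains $K(u)$. Choose $u_0\in\mathcal U$ and a continuous family $P(u)$ of minimal central projections of $\cC(u)$ such that $P(u_0)K(u_0)\ne0$. The corresponding block contains a nonzero commutator, so it is $M_2$.

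Since $P(u)\ne I$, part (a) shows that $P(u)$ is not constant. Choose a projection $\pi:\cC_{r-3}\to M_l$ onto a block in which it is not constant. The rank of $\pi(P(u))$ is even and lies strictly between $0$ and $l\le3$. Thus $l=3$, and $\ker\pi(P(u))$ is a line which varies with $u$. Also, $\pi$ is injective on the simple algebra $P(u_0)\cC(u_0)$, so $\pi(K(u_0))\ne0$. Consequently, the Hermitian $3\times3$ matrices $H(\lambda):=\mathrm i\,\pi(\Xi(\lambda))$ do not all commute.

Take $u,u'\in\mathcal U$ with different lines, and let $\lambda=u\times u'$. For every $u''$ on the segment joining them, $\ker\pi(P(u''))$ is an eigenline of $H(\lambda)$. The eigenvalue is constant along the segment by continuity, so it is repeated. The discriminant of $H(u\times u')$ thus vanishes on a nonempty open set of pairs, and hence identically. It follows that every $H(\lambda)$ has a repeated eigenvalue.

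Two noncommuting members of this linear family can now be written as $aI+b\Pi$ and $a'I+b'\Pi'$, where $bb'\ne0$ and $\Pi,\Pi'$ are noncommuting orthogonal projections of rank one. On the plane spanned by their ranges, $b\Pi+b'\Pi'$ is invertible and is not scalar. On the orthogonal line it is zero. The sum of the two members therefore has three distinct eigenvalues, a contradiction.
\end{proof}

The last lemma handles the radical. Counting complements through cocycles is a familiar device in the generation of finite groups, in a line of work that goes back to Gasch\"utz \cite{Gaschutz}.

\begin{lemma}
\label{lem:radical}
Let $\Lie(A,\cB)=\fg$ and $\ind(A)\le\mu$. Assume that $r\ge\mu+1$, or that $r\ge\mu$ and $\fn=0$. If $\fh(B)$ projects onto $\fs$ for generic $B\in\cB^r$, then $\fh(B)=\fg$ for generic $B\in\cB^r$.
\end{lemma}

\begin{proof}
The space $\fz$ is a quotient of $\fr/[\fn,\fn]$ on which $\ad A$ vanishes, so $\dim\fz\le\mu$. For generic $B$, the images of $A,B_1,\ldots,B_r$ therefore span $\fg/[\fg,\fg]\cong\fz$. The image of $\fh=\fh(B)$ in $\fs\oplus\fz$ projects onto both summands, and its derived algebra is $\fs$. Hence $\fh+\fn=\fg$. This settles the case $\fn=0$.

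Now let $r\ge\mu+1$, and let $P$ be the complexification of the $\fg$-module $\fn/[\fn,\fn]$. For a nontrivial irreducible quotient $N$ of $P$, let $Z_N$ be the complex space of cocycles $\delta:\fg\to N$ with $\delta(A)=0$. We claim that $\dim Z_N\le\mu+1$.

Put $b=\mu(A|_N)\ge1$ and $k=\dim\Hom_\fg(P,N)\ge1$. Since $N^k$ is a quotient of $P$, we have $kb\le\mu$. As $\fn$ acts trivially on $N$, restriction to $\fn$ defines a linear map $Z_N\to\Hom_\fg(P,N)$. A cocycle $\delta$ in its kernel factors through $\fs\oplus\fz$, and it is inner. Indeed, if some $z\in\fz$ acts on $N$ by a scalar $\tau\ne0$, then $\delta(x)=\tau^{-1}x\,\delta(z)$. Otherwise $\delta(\fz)$ consists of invariant vectors, so it is zero, and Whitehead's lemma applies. Thus $\delta(x)=xw$ with $Aw=0$, and the kernel has dimension at most $b$. This gives
\[
\dim Z_N\le k+b\le kb+1\le\mu+1.
\]

The zero set of a cocycle is a subalgebra, so no nonzero element of $Z_N$ vanishes on $\cB$. There are finitely many $N$ up to isomorphism. By (O1), we may assume that no nonzero element of any $Z_N$ vanishes on $B_1,\ldots,B_r$.

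Suppose that $\fh\ne\fg$. Then $\fh\cap\fn\ne\fn$, and nilpotency gives $(\fh\cap\fn)+[\fn,\fn]\ne\fn$. This subspace is an ideal of $\fg=\fh+\fn$. Enlarge it to an ideal $J$ of $\fg$ which is maximal among those properly contained in $\fn$. Then, as vector spaces,
\[
\fg/J=(\fh+J)/J\ \oplus\ \fn/J.
\]
Since $\fn/J$ is an abelian ideal, projection onto it defines a cocycle of $\fg$ which vanishes on $\fh$. Compose this cocycle with the map to an irreducible quotient $N$ of $(\fn/J)\otimes\C$. The result is nonzero on $\fn$. The module $N$ is nontrivial, because a cocycle with values in a trivial module vanishes on $[\fg,\fg]\supseteq\fn$. We have found a nonzero element of $Z_N$ vanishing on $B_1,\ldots,B_r$, a contradiction.
\end{proof}

\end{document}
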